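\documentclass[journal,final]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Identifiability of dynamic networks: how far can one go beyond dources and dinks?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mapurunga, Gevers and Bazanella \cite{MGB} found everything that generic identifiability of a dynamic network demands of a single node: it must be excited or measured, it must be excited if it is a source or a dource, and it must be measured if it is a sink or a dink. We ask how much is gained by knowing \emph{all} necessary conditions that involve at most $k$ nodes at a time. These conditions give a lower bound on the number of excitations and measurements needed. For networks with $n$ nodes and in- and out-degrees at most $d$, where $d,k\le n$, we show that the worst-case ratio between the true minimum and this bound is $\min\{3/2,\,2-k/n\}+o(1)$ when $d\to\infty$ and $d/k\to0$, and that it tends to $2$ when $k/d\to0$. Thus the ratio falls to $3/2$ once $k$ is large compared with the degree, and stays there until $k$ reaches half the size of the network. In particular, for every $\varepsilon>0$ there are arbitrarily large acyclic networks of bounded degree in which the conditions of \cite{MGB} can be met with $n$ signals and imply every necessary condition on up to $n/2$ nodes, although $(3/2-\varepsilon)n$ signals are required. When all nodes are measured there is no such barrier: conditions on $k$ nodes then give the minimum up to $O(n(d+\log k)/k)$ signals.
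\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the number of excitations and measurements needed to identify a dynamic network with known topology. In the framework of \cite{VDHB}, the nodes of a directed graph carry scalar signals and its edges carry unknown transfer functions, called modules. Some nodes are excited, some are measured, and the modules have to be recovered from the transfer matrix that relates the former to the latter.

If every node is excited, or every node is measured, generic identifiability is characterized by the vertex-disjoint path conditions of \cite{HGB}; an allocation method for the second case was given in \cite{CSV}. The study of networks with both partial excitation and partial measurement began with \cite{BGH}, which proved that no node can go without both. A choice of excited and measured nodes was named an excitation and measurement pattern (EMP) in \cite{MB}, and a \emph{valid} EMP if it makes the network generically identifiable. The smallest number $\nu$ of signals in a valid EMP therefore lies between $n$ and $2n$, where $n$ is the number of nodes. The value $n$ is attained by trees \cite{BGH} and by loops with more than three nodes \cite{MGBloops}.

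The paper \cite{MGB} introduced dources and dinks, two kinds of nodes that can be recognized from their neighborhoods. Dources must be excited and dinks must be measured, and, apart from sources and sinks, no other node is subject to such an obligation. This completes the list of necessary conditions on one node. Conditions on several nodes exist as well. In a network of four nodes described in \cite[Example~1]{CSLV}, for instance, one may omit the excitation of one node or the measurement of another, but not both. It is natural to continue along this road, with conditions on pairs, on triples, or on neighborhoods of growing radius, in the hope that the resulting lower bounds approach $\nu$.

Other available results examine the EMP as a whole. They include a count of the independent entries of the input-output matrix \cite{CSLV}, conditions for acyclic networks \cite{CSLVdag}, and a rank test for local identifiability \cite{LH}, a property now known to be strictly weaker than generic identifiability \cite{Hansson}. To our knowledge, neither these results nor later ones say how close to $\nu$ one can get by examining a limited number of nodes at a time.

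We answer this question in the worst case. Let $\nu_k$ be the smallest number of signals in an EMP that satisfies every necessary condition involving at most $k$ nodes, whether that condition has been discovered or not. The bound of \cite{MGB} is $\nu_1$. For $d,k\le n$, let $\rho(n,d,k)$ be the largest value of $\nu/\nu_k$ over networks with $n$ nodes and in- and out-degrees at most $d$. We prove that $\rho$ tends to $2$ when $k/d\to0$, and that
\begin{equation}\label{eq:main}
\rho(n,d,k)=\min\Big\{\frac32,\;2-\frac kn\Big\}+o(1)
\end{equation}
when $d\to\infty$ and $d/k\to0$. For a large fixed degree, conditions on a bounded number of nodes thus determine $\nu$ within a factor close to $3/2$, and conditions on half of the nodes do essentially no better. The lower bound remains true if the path conditions of \cite{HGB} are imposed in addition, on the excitations and on the measurements.

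The lower bound borrows two ideas from coding theory. We arrange dources and dinks so that the changes of the modules that cannot be seen in the data form a code on the edges of an expander graph, in the sense of \cite{Tanner,SS}. A second expander spreads the effect of each omitted signal over this code, as in the distance amplification of \cite{AEL}.

Section~\ref{sec:defs} fixes the framework and defines conditions of order $k$. Section~\ref{sec:upper} proves the upper bound in (\ref{eq:main}), by way of a sharper result for fully measured networks, and treats the case where $k$ is small compared with $d$. Section~\ref{sec:lower} contains the construction that proves the lower bound. Section~\ref{sec:understanding} explains the mechanism on two examples of small degree, and Section~\ref{sec:conclu} concludes.

\section{Definitions, Notations and Preliminaries}\label{sec:defs}

This section describes the model, states the earlier results that we use, and makes precise the notion of a condition on $k$ nodes.

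The networks considered are of the form
\begin{equation}\label{eq:net}
w(t)=G(z)w(t)+Br(t),\qquad y(t)=Cw(t),
\end{equation}
where $w(t)\in\mathbb{R}^n$, and where $B$ and $C$ select the excited and the measured nodes. The entry $G_{ij}$ is an unknown module if the graph has an edge from $j$ to $i$, and is zero otherwise. With $T=(I-G)^{-1}$, the data determine the matrix $M=CTB$. We write:
\begin{itemize}
\item $\cW$ for the set of nodes, and $\cK^c=\cW\setminus\cK$;
\item $\cB$ and $\cC$ for the sets of excited and measured nodes;
\item $\cN_j^-$ and $\cN_j^+$ for the in- and out-neighbors of node $j$;
\item $\cF$ for the sources ($\cN_j^-=\emptyset$) and $\cS$ for the sinks ($\cN_j^+=\emptyset$), all other nodes being called internal;
\item $[m]$ for $\{1,\dots,m\}$.
\end{itemize}
A network has \emph{degree at most $d$} if $|\cN_j^-|\le d$ and $|\cN_j^+|\le d$ for all $j$.

\begin{definition}[\cite{MGB}]
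Node $j$ is a \textbf{dource} if $\cN_j^-\subseteq\cN_o^-$ for some $o\in\cN_j^+$. It is a \textbf{dink} if $\cN_j^+\subseteq\cN_i^+$ for some $i\in\cN_j^-$.
\end{definition}

\noindent\textbf{Assumptions.} The graph is known and has no self-loops and no isolated nodes. A network matrix is \emph{admissible} if it is rational and proper, it is zero outside the edges, the principal minors of $I-G(\infty)$ are nonzero, and $T$ is stable. Only admissible matrices are considered.

As in \cite{HGB}, each module is parametrized by its own gain and its own numerator and denominator coefficients. A property is \emph{generic} if, for every choice of orders and delays, it holds outside a set of parameters of measure zero. A nonzero polynomial in the modules is generically a nonzero function of $z$ \cite[Lemma~5.2]{HGB}.

\begin{definition}[\cite{HGB,MB}]
An EMP is a pair $(\cB,\cC)$, and its \textbf{cardinality} is $|\cB|+|\cC|$. It is \textbf{valid} if, generically, no admissible $\tilde G\neq G$ satisfies $C(I-\tilde G)^{-1}B=M$. The smallest cardinality of a valid EMP is denoted by $\nu$.
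\end{definition}

Excitations and measurements are both called \emph{signals}, so that an EMP of cardinality $2n-t$ \emph{omits} $t$ signals. Adding signals preserves validity. So does reversing all edges while exchanging $\cB$ and $\cC$, which transposes $M$; we refer to this as duality.

\begin{proposition}[\cite{BGH}, {\cite[Theorem~III.1]{MGB}}]\label{prop:single}
In a valid EMP, every node is excited or measured, all sources and dources are excited, and all sinks and dinks are measured.
\end{proposition}

In the next statement, which is the dual form of the characterization in \cite{HGB}, ranks are taken over the field $\mathbb{F}$ of rational functions of the modules, regarded as independent indeterminates.

\begin{proposition}[\cite{HGB}]\label{prop:rank}
The EMP $(\cB,\cW)$ is valid if and only if $T_{\cN_j^-,\cB}$ has full row rank for every node $j$. This rank is full if and only if there are $|\cN_j^-|$ vertex-disjoint paths from $\cB$ to $\cN_j^-$, a single node counting as a path.
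\end{proposition}

We now define the conditions whose strength we wish to measure.

\begin{definition}\label{def:order}
For a given graph, a \textbf{condition of order $k$} is a property that every valid EMP has, and that depends on $(\cB,\cC)$ only through $(\cB\cap\cK,\cC\cap\cK)$, for some fixed set $\cK$ of at most $k$ nodes. An EMP is \textbf{$k$-consistent} if it satisfies all conditions of order $k$. The smallest cardinality of a $k$-consistent EMP is denoted by $\nu_k$.
\end{definition}

This class of conditions is wide. The nodes of $\cK$ need not be close to each other, the condition may depend on the entire graph, and it need not be easy to check. In a network of bounded degree, every necessary condition on the signals in a neighborhood of fixed radius has bounded order.

The strongest condition attached to $\cK$ is that the EMP agree on $\cK$ with some valid EMP. Since adding signals preserves validity, $(\cB,\cC)$ is $k$-consistent if and only if
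\begin{equation}\label{eq:consistent}
(\cB\cup\cK^c,\;\cC\cup\cK^c)\ \text{ is valid whenever } |\cK|\le k .
\end{equation}
It follows that
\[
n\le\nu_1\le\nu_2\le\dots\le\nu_n=\nu\le2n .
\]
In this language, Theorems~IV.1 and~IV.2 of \cite{MGB} say that Proposition~\ref{prop:single} describes $1$-consistency exactly.\footnote{In the statement of Theorem~IV.2 of the preprint, ``source'' is a misprint for ``dink''.} Thus $\nu_1$ is $n$ plus the number of nodes that are both dources and dinks. For $n\ge2$ and $1\le d,k\le n$ we put
\[
\rho(n,d,k)=\max\ \nu/\nu_k ,
\]
the maximum being over all networks with $n$ nodes and degree at most $d$.

We end this section with a technical lemma that supplies the graphs used in Section~\ref{sec:lower}. An $m\times m$ matrix $A$ is called \emph{$q$-regular} if it is symmetric, its entries are $0$ or $1$, and its row sums equal $q$. We write $A(i)=\{j:A_{ij}=1\}$. A $q$-regular matrix is \emph{mixing} if
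\begin{equation}\label{eq:mixing}
\phi^{\top}A\psi\le\frac qm\|\phi\|_1\|\psi\|_1+2\sqrt{q\,\|\phi\|_1\|\psi\|_1}
\end{equation}
for all $\phi,\psi\in[0,1]^m$. A pair $(R,H)$ of regular matrices is \emph{separated} if, for each $c\in[m]$, the sets $R(i)$ with $i\in H(c)$ are pairwise disjoint.

\begin{lemma}\label{lem:expanders}
Let $q,h\ge4$ be even. For all sufficiently large $m$ there is a separated pair $(R,H)$ of mixing $m\times m$ matrices, with $R$ $q$-regular and $H$ $h$-regular.
\end{lemma}
\begin{proof}
Friedman's theorem \cite{Friedman}, \cite[Theorem~1]{Bordenave} states that, for fixed $q\ge3$ and $\gamma>0$, all adjacency eigenvalues but the largest of a uniformly random simple $q$-regular graph on $m$ vertices ($mq$ even) have modulus less than $2\sqrt{q-1}+\gamma$, with probability tending to one as $m\to\infty$. For large $m$ there is thus a $q$-regular $R$ such that $R-\frac qm\mathbf{1}\mathbf{1}^{\top}$ has spectral norm at most $2\sqrt q$. As $\|\phi\|_2^2\le\|\phi\|_1$ on $[0,1]^m$, this gives (\ref{eq:mixing}), which is the usual expander mixing inequality. We obtain $H$ in the same way.

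Let $\Gamma_R$ be the graph on $[m]$ that joins $i\ne i'$ when $R(i)\cap R(i')\ne\emptyset$, and define $\Gamma_H$ likewise. Their degrees are less than $q^2$ and $h^2$. By the theorem of Sauer and Spencer \cite{SaSp}, two graphs on $m$ vertices whose maximum degrees satisfy $2\Delta_1\Delta_2<m$ have no common edge after a suitable relabeling of one of them. For $m>2q^2h^2$ we relabel the indices of $H$ in this way, which preserves (\ref{eq:mixing}). Two distinct elements of $H(c)$ are adjacent in $\Gamma_H$, hence not in $\Gamma_R$, so the pair is separated.
\end{proof}

\section{An upper bound from conditions on a few nodes}\label{sec:upper}

Our first theorem shows that, when all nodes are measured, conditions whose order is large compared with the in-degree are almost sufficient. Put
\[
\delta(d,k)=\frac{2d+2\ln k+1}{k}.
\]
The proof selects nodes at random and then repairs what is missing \cite{AS}. The way in which the random choices are revealed follows the sampling lemma of \cite{KKT}.

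\begin{theorem}\label{theo:full}
Consider a network whose in-degrees are at most $d$. If $(\cB,\cW)$ is $k$-consistent, then there is a set $\cZ$ of at most $\delta(d,k)\,n$ nodes such that $(\cB\cup\cZ,\cW)$ is valid.
\end{theorem}
\begin{proof}
Let $p=2(d+\ln k)/k$. If $p\ge1$ we take $\cZ=\cW$. Otherwise, form $\cZ_0$ by selecting each node of $\cB^c$ independently with probability $p$.

Fix a node $j$ that is not a source, and for $x\in\cW$ let $\tau_x$ be the column $T_{\cN_j^-,x}$. We say that $j$ \emph{fails} if the columns $\tau_x$ with $x\in\cB\cup\cZ_0$ do not span $\mathbb{F}^{|\cN_j^-|}$. To bound the probability of this event, go through $\cB^c$ in a fixed order. Call $x$ a \emph{trial} if $\tau_x$ is outside the span of the columns indexed by $\cB$ and by the nodes of $\cZ_0$ that precede $x$. Call the trial a \emph{success} if $x\in\cZ_0$. Whether $x$ is a trial depends only on earlier choices. We may therefore read the outcomes of the successive trials from an infinite sequence of independent Bernoulli variables with parameter $p$. Let $\sigma$ be the sum of its first $k$ terms.

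Suppose that $j$ fails. Each success increases the dimension of the span, so there are at most $d-1$ successes. Let $\cK$ be the set of nodes whose columns lie outside the final span. Then $\cK\cap\cB=\emptyset$, and every node of $\cK$ was a trial. The columns indexed by $\cK^c=\cB\cup\cK^c$ do not span the whole space, so $(\cB\cup\cK^c,\cW)$ is not valid by Proposition~\ref{prop:rank}. By (\ref{eq:consistent}), $|\cK|>k$. Hence there were more than $k$ trials, and $\sigma\le d-1$. Markov's inequality now gives
\begin{align*}
\Pr(j\text{ fails})&\le 2^{d-1}\,\mathbb{E}\,2^{-\sigma}=2^{d-1}(1-p/2)^k\\
&\le 2^{d-1}e^{-pk/2}=2^{d-1}e^{-d}/k .
\end{align*}

Let $\cZ$ be the union of $\cZ_0$ and of the sets $\cN_j^-$ of all nodes $j$ that fail. The matrix $T_{\cN_j^-,\cN_j^-}$ is nonsingular over $\mathbb{F}$, because it is the identity at $G=0$. So $(\cB\cup\cZ,\cW)$ is valid by Proposition~\ref{prop:rank}. Finally,
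\[
d\,2^{d-1}e^{-d}\le\frac{1}{2e(1-\ln2)}<1 ,
\]
whence $\mathbb{E}|\cZ|\le pn+n/k=\delta(d,k)\,n$. Some outcome meets this bound.
\end{proof}

For general patterns this has the following consequence.

\begin{theorem}\label{theo:upper}
For $1\le k\le n$, every network with $n$ nodes and degree at most $d$ satisfies
\[
\frac{\nu}{\nu_k}\le\min\Big\{\frac32+\delta(d,k),\;2-\frac kn\Big\}.
\]
\end{theorem}
\begin{proof}
Let $(\cB,\cC)$ be $k$-consistent with cardinality $\nu_k$. By duality we may assume that $|\cB|\le\nu_k/2$. The EMP $(\cB,\cW)$ is also $k$-consistent, by (\ref{eq:consistent}). Theorem~\ref{theo:full} and the inequality $n\le\nu_k$ yield
\[
\nu\le n+\frac{\nu_k}{2}+\delta(d,k)\,n\le\Big(\frac32+\delta(d,k)\Big)\nu_k .
\]

For the second bound, consider the nodes at which $(\cB,\cC)$ omits a signal. If there are at most $k$ of them, take them all as $\cK$ in (\ref{eq:consistent}). This shows that $(\cB,\cC)$ is valid, so that $\nu=\nu_k$. Otherwise take $k$ of them as $\cK$. Then (\ref{eq:consistent}) provides a valid EMP that omits $k$ signals, and $\nu\le2n-k\le(2-k/n)\nu_k$.
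\end{proof}

The dependence on $d/k$ cannot be removed. When the order is small compared with the degree, the bound $\nu_k$ can be wrong by almost the largest possible factor.

\begin{proposition}\label{prop:small}
If $8k\le d\le n$, there is an acyclic network with $n$ nodes and degree at most $d$ for which $\nu_k=n$ and $\nu\ge(2-8k/d)\,n$.
\end{proposition}
\begin{proof}
Divide the nodes as evenly as possible into $\lceil n/d\rceil\le 2n/d$ blocks. Each block has at least $4k$ and at most $d$ nodes. In each block choose $k$ sources and $k$ sinks, and give every other node an edge from each of these sources and an edge to each of these sinks.

Let $\cB\supseteq\cF$. The path condition of Proposition~\ref{prop:rank} holds trivially at internal nodes. At a sink, it holds exactly when the unexcited internal nodes of the block can be assigned distinct sources. So $(\cB,\cW)$ is valid if and only if each block has at most $k$ unexcited internal nodes. The rows of $T$ indexed by sources are constant, so measuring a source has no effect on validity. By (\ref{eq:consistent}), the EMP $(\cF,\cF^c)$ is therefore $k$-consistent, and $\nu_k=n$.

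By the same observation and its dual, a valid EMP omits at most $k$ excitations and $k$ measurements at the internal nodes of a block. It omits at most one signal at each of the other $2k$ nodes. Hence $\nu\ge2n-4k\cdot2n/d$.
\end{proof}

The factor $3/2$ in Theorem~\ref{theo:upper} comes from a step that looks wasteful, namely measuring every node. Theorem~\ref{theo:full} might suggest that a more careful repair would bring the factor down to $1$. The next section shows that this is impossible.

\section{Conditions on half of the nodes do no better}\label{sec:lower}

We now construct networks in which, once the conditions of Proposition~\ref{prop:single} are met, the validity of an EMP is decided by its cardinality alone, outside a narrow window.

\begin{theorem}\label{theo:lower}
For every $\varepsilon\in(0,1]$ there are $d_0=O(\varepsilon^{-19})$ and $n_0$ with the following property. For all integers $n\ge n_0$ and $k$ with $n/2\le k\le n$, there is an acyclic network with $n$ nodes and degree at most $d_0$, and a partition $\cW=\cB_0\cup\cC_0$, such that:
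\begin{enumerate}
\item an EMP satisfies the conditions of Proposition~\ref{prop:single} if and only if $\cB\supseteq\cB_0$ and $\cC\supseteq\cC_0$;
\item every such EMP of cardinality at least $2n-k$ is valid;
\item no EMP of cardinality less than $2n-k-\varepsilon n$ is valid;
\item $(\cB_0,\cW)$ and $(\cW,\cC_0)$ are both valid.
\end{enumerate}
\end{theorem}

The proof requires a description of the networks and two lemmas.

\medskip
\noindent\textbf{Construction.} Let $(R,H)$ be a separated pair of $m\times m$ matrices, with $R$ $q$-regular and $H$ $h$-regular, and let $g$ be a positive integer. For $c\in[m]$ put $J_c=\bigcup_{i\in H(c)}R(i)$. For each $c\in[m]$ the network has two sources $f_c,f'_c$, two sinks $s_c,s'_c$, and two groups $\cU_c,\cV_c$ of $g$ internal nodes each. A pair $(s_i,f_j)$ with $R_{ij}=1$ is called \emph{open}. The edges are the following.
\begin{itemize}
\item Each $u\in\cU_c$ has the in-neighbors $f'_c$ and $f_j$, $j\in J_c$, and the out-neighbors $s_i$, $i\in H(c)$.
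\item Each $v\in\cV_c$ has the in-neighbors $f_j$, $j\in H(c)$, and the out-neighbors $s'_c$ and $s_i$, $i\in J_c$.
\item If a path of two edges leads from a source $f$ to a sink $s$, and $(s,f)$ is not open, then there is also a direct edge from $f$ to $s$.
\end{itemize}
This gives $(2g+4)m$ nodes. To reach other values of $n$, we allow extra sinks whose only in-neighbor is $f_1$. We put $\cU=\bigcup_c\cU_c$, $\cV=\bigcup_c\cV_c$ and
\[
\cB_0=\cF\cup\cV,\qquad \cC_0=\cS\cup\cU .
\]

A node $u\in\cU_c$ is a dink, since $f'_c$ has a direct edge to each of its out-neighbors. It is not a dource: given $i\in H(c)$ and any $j\in R(i)$, the in-neighbor $f_j$ of $u$ has no edge to $s_i$. Symmetrically, a node $v\in\cV_c$ is a dource, because of $s'_c$, and is not a dink. A source is never a dink and a sink is never a dource. The conditions of Proposition~\ref{prop:single} are therefore equivalent to
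\begin{equation}\label{eq:base}
\cB\supseteq\cB_0,\qquad\cC\supseteq\cC_0 .
\end{equation}

For an EMP satisfying (\ref{eq:base}), let $\cU'=\cU\setminus\cB$ be the set of unexcited internal nodes and $\cV'=\cV\setminus\cC$ the set of unmeasured ones. For $i,j\in[m]$ and $X,Y\subseteq[m]$ define
\begin{gather*}
a_i=|\cU'\cap\cN^-_{s_i}|,\qquad b_j=|\cV'\cap\cN^+_{f_j}|,\\
e(X,Y)=\sum_{i\in X}\sum_{j\in Y}R_{ij}.
\end{gather*}
The first lemma determines all valid EMPs of these networks.

\begin{lemma}\label{lem:hall}
An EMP satisfying (\ref{eq:base}) is valid if and only if, for all $X,Y\subseteq[m]$,
\begin{equation}\label{eq:hall}
\sum_{i\in X}a_i+\sum_{j\in Y}b_j+e(X,Y)\le q\,(|X|+|Y|).
\end{equation}
In particular, every valid EMP satisfies
\begin{equation}\label{eq:count}
|\cU'|+|\cV'|\le qm/h .
\end{equation}
\end{lemma}
\begin{proof}
The graph has no walk of three edges, so $T=I+G+G^2$. With $f$, $w$ and $s$ denoting a source, an internal node and a sink, the only entries of $T$ that depend on the modules are
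\begin{gather*}
T_{wf}=G_{wf},\qquad T_{sw}=G_{sw},\\
T_{sf}=G_{sf}+\sum_wG_{sw}G_{wf}.
\end{gather*}
All of them are entries of $M$, except $T_{sw}$ for $w\in\cU'$ and $T_{wf}$ for $w\in\cV'$. Let $\Delta$ be zero outside the edges. Then $G+\Delta$ gives the same $M$ as $G$ if and only if $\Delta_{sw}=0$ for $w\notin\cU'$, $\Delta_{wf}=0$ for $w\notin\cV'$, and
\begin{equation}\label{eq:linear}
\Delta_{sf}+\sum_{u\in\cU'}\Delta_{su}G_{uf}+\sum_{v\in\cV'}G_{sv}\Delta_{vf}=0
\end{equation}
for all $s$ and $f$. No product of two entries of $\Delta$ appears, because $\cU'$ and $\cV'$ are disjoint.

If there is a direct edge from $f$ to $s$, then (\ref{eq:linear}) only fixes $\Delta_{sf}$, which occurs in no other equation. If there is none and $(s,f)$ is not open, then no path leads from $f$ to $s$ and all terms vanish. This leaves the $qm$ open pairs, for which $\Delta_{sf}=0$. They form a homogeneous linear system in the unknowns $\Delta_{s_iu}$, $u\in\cU'\cap\cN^-_{s_i}$, and $\Delta_{vf_j}$, $v\in\cV'\cap\cN^+_{f_j}$. Let $L$ be its matrix, with rows indexed by the pairs $(i,j)$ such that $R_{ij}=1$.

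The column of $\Delta_{s_iu}$ has the entry $G_{uf_j}$ in each of the $q$ rows $(i,j)$ with $j\in R(i)$, and zeros elsewhere. The column of $\Delta_{vf_j}$ has the entry $G_{s_iv}$ in each of the $q$ rows $(i,j)$ with $i\in R(j)$, and zeros elsewhere. By the definition of $J_c$, all these entries belong to edges of the graph. Moreover, no module occurs twice in $L$. Indeed, for $u\in\cU_c$, an occurrence of $G_{uf_j}$ requires an index $i\in H(c)$ with $j\in R(i)$, and this index is unique because $(R,H)$ is separated. The same argument applies to $G_{s_iv}$.

The rows $(i,j)$ with $i\in X$ or $j\in Y$ number $q(|X|+|Y|)-e(X,Y)$. Suppose that (\ref{eq:hall}) always holds. Given a set of columns, let $X$ and $Y$ be the sets of indices of the sinks and sources that occur in their unknowns. These columns have nonzero entries in exactly the rows just counted, and by (\ref{eq:hall}) there are at least as many of these rows as columns. By Hall's theorem, the columns of $L$ can be matched to distinct rows through nonzero entries. The determinant of the corresponding square submatrix is a nonzero polynomial in the modules, since its nonzero entries are distinct modules. So $L$ generically has full column rank, which forces $\Delta=0$. The EMP is valid.

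Suppose instead that (\ref{eq:hall}) fails for some $X,Y$. The columns associated with $X$ and $Y$ then outnumber the rows in which they can be nonzero, so for every $G$ there is a rational solution $\Delta\ne0$. After multiplying it by a common denominator and by a power of $z^{-1}$, we may assume that its entries are polynomials in $z^{-1}$ without constant term. The matrix $G=(T-I)-(T-I)^2$ is stable. Hence $\tilde G=G+\Delta$ and $I+\tilde G+\tilde G^2$ are stable, and $\tilde G(\infty)=G(\infty)$. Thus $\tilde G$ is admissible and the EMP is not valid.

Finally, a valid EMP satisfies (\ref{eq:base}) by Proposition~\ref{prop:single}. For $X=Y=[m]$, (\ref{eq:hall}) reads $h|\cU'|+h|\cV'|+qm\le2qm$, which is (\ref{eq:count}).
\end{proof}

The inequality (\ref{eq:count}) compares the number of unknowns with the number of equations, as in \cite{CSLV}. The second lemma shows that for mixing matrices this count is nearly the only obstruction, wherever the omitted signals are located.

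\begin{lemma}\label{lem:mix}
Let $0<\eta<1$. Suppose that $R$ and $H$ are mixing, that $gh\le(1-\eta)q$, and that $2/\sqrt h\le\eta^3/12$. Then an EMP satisfying (\ref{eq:base}) is valid as soon as
\[
|\cU'|+|\cV'|\le(1-\eta)\,qm/h .
\]
\end{lemma}
\begin{proof}
We verify (\ref{eq:hall}). Put $x=|X|/m$, $y=|Y|/m$ and
\[
\alpha=\frac{h|\cU'|}{qm},\qquad\beta=\frac{h|\cV'|}{qm},\qquad\mu=\frac2{\sqrt h},
\]
so that $\alpha+\beta\le1-\eta$. Let $\Lambda$ be the left-hand side of (\ref{eq:hall}) divided by $qm$. We must show that $\Lambda\le x+y$. Since $q\ge h$, the inequality (\ref{eq:mixing}) for $R$ gives
\begin{equation}\label{eq:exy}
\frac{e(X,Y)}{qm}\le xy+\mu\sqrt{xy}\le xy+\frac\mu2(x+y).
\end{equation}

Assume first that $\min\{x,y\}\le\eta/2$, so that $xy\le\frac\eta2(x+y)$. A sink $s_i$ is fed by exactly $h$ of the groups $\cU_c$, whence $a_i\le gh\le(1-\eta)q$. The same bound holds for $b_j$. As $\mu\le\eta$,
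\[
\Lambda\le\Big(1-\eta+\frac\eta2+\frac\mu2\Big)(x+y)\le x+y .
\]

Assume now that $x,y>\eta/2$. Let $\psi_c=|\cU'\cap\cU_c|/g$. Then $a_i=g\,(H\psi)_i$ and $\|\psi\|_1=|\cU'|/g\le m$. Applying (\ref{eq:mixing}) to $H$, with $\phi$ the indicator vector of $X$, we get
\[
\frac1{qm}\sum_{i\in X}a_i\le\alpha x+\frac{2g\sqrt h}{q}\le\alpha x+\mu ,
\]
where the last step uses $gh\le q$. Likewise $\frac1{qm}\sum_{j\in Y}b_j\le\beta y+\mu$. Together with (\ref{eq:exy}), this gives $\Lambda\le\alpha x+\beta y+xy+3\mu$. Since $x\ge xy$ and $y\ge xy$,
\begin{align*}
x+y-\Lambda&\ge(1-\alpha)x+(1-\beta)y-xy-3\mu\\
&\ge(1-\alpha-\beta)\,xy-3\mu\\
&\ge\eta^3/4-3\mu\ \ge\ 0 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Choose
\begin{gather*}
g=\lceil4/\varepsilon\rceil+1,\qquad\eta=1/g,\qquad h=576\,g^6,\\
m=\Big\lfloor\frac n{2g+4}\Big\rfloor,\qquad
\ell=\Big\lceil\frac k{(1-\eta)m}\Big\rceil,\qquad q=\ell h .
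\end{gather*}
Then $g\ge5$ and $2/\sqrt h=\eta^3/12$. Take $n_0$ so large that $m\ge2g+4$, which gives $(2g+4)m\le n\le(2g+5)m$. From $k\ge n/2>gm$ we obtain $(1-\eta)\ell>g$, that is, $gh<(1-\eta)q$. From $k\le n\le3gm$ and $1-\eta\ge4/5$ we obtain $\ell\le4g$. The even number $q$ thus ranges over a finite set that depends only on $\varepsilon$. After increasing $n_0$, Lemma~\ref{lem:expanders} provides $R$ and $H$ for every $k$. We apply the construction with $n-(2g+4)m\le2g+3$ extra sinks.

We first bound the degree. An internal node has in- and out-degree at most $hq+1$, and $s'_c$ has in-degree $g+h$. The sink $s_i$ is fed by $h$ groups $\cU_c$, each of which has $hq+1$ in-neighbors, and by at most $hq$ groups $\cV_c$, each of which has $h$ in-neighbors. Counting the direct edges, its in-degree is at most
\[
h(g+hq+1)+hq(g+h)=O(g^{19}).
\]
The out-degrees of the sources obey the same bounds, with at most $2g+3$ more edges at $f_1$. Hence we may take $d_0=O(\varepsilon^{-19})$.

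Statement 1) was shown in (\ref{eq:base}).

For 2), an EMP of cardinality at least $2n-k$ has
\[
|\cU'|+|\cV'|\le k\le(1-\eta)\ell m=(1-\eta)\,qm/h ,
\]
and Lemma~\ref{lem:mix} applies.

For 3), a valid EMP omits at most $\ell m$ signals at the internal nodes, by (\ref{eq:count}). It omits at most one signal at each of the other $n-2gm\le5m$ nodes. Since $6m\le3n/(g+2)$, the total is at most
\[
\ell m+5m\le k+\frac k{g-1}+6m\le k+\frac{4n}{g-1}\le k+\varepsilon n .
\]

For 4), the EMP $(\cB_0,\cW)$ has $b_j=0$ and $a_i=gh\le q$. As $e(X,Y)\le q|Y|$, condition (\ref{eq:hall}) holds. The case of $(\cW,\cC_0)$ is symmetric.
\end{proof}

By 2) and (\ref{eq:consistent}), every EMP that satisfies the conditions of Proposition~\ref{prop:single} is $k$-consistent. In these networks there is thus no condition of order $k$ left to discover: all of them follow from those of \cite{MGB}, and $\nu_1=\dots=\nu_k=n$. By 4), the pattern $(\cB_0,\cC_0)$ also satisfies the path conditions of Proposition~\ref{prop:rank} and their duals, so imposing these does not raise the bound either.

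We can now collect the results on the worst-case ratio.

\begin{theorem}\label{theo:ratio}
Let $n\ge2$ and $1\le d,k\le n$.
\begin{enumerate}
\item If $k/d\to0$, then $\rho(n,d,k)\to2$.
\item If $d\to\infty$ and $d/k\to0$, then
\[
\rho(n,d,k)-\min\Big\{\frac32,\;2-\frac kn\Big\}\to0 .
\]
\end{enumerate}
Both limits are uniform in $n$.
\end{theorem}
\begin{proof}
Statement 1) follows from Proposition~\ref{prop:small} and from $\rho\le2$. In 2) we have $k\to\infty$, so $\delta(d,k)\to0$ and Theorem~\ref{theo:upper} gives the upper bound. For the lower bound, fix $\varepsilon\in(0,1]$. Once $d\ge\max\{d_0,n_0\}$, Theorem~\ref{theo:lower} applies with $k'=\max\{k,\lceil n/2\rceil\}$ in place of $k$. Its network has $\nu_k=\nu_{k'}=n$, and therefore
\begin{align*}
\rho(n,d,k)&\ge2-\frac{k'}n-\varepsilon\\
&\ge\min\Big\{\frac32,\;2-\frac kn\Big\}-\frac1{2n}-\varepsilon .
\end{align*}
Since $n\ge d\to\infty$ and $\varepsilon$ is arbitrary, the result follows.
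\end{proof}

\section{Understanding the factor $3/2$}\label{sec:understanding}

The large degree in Theorem~\ref{theo:lower} serves to make the bounds sharp. The phenomenon itself occurs at small degree, as the next two examples show. In both we take $h=1$ and $H=I$, so that $(R,H)$ is automatically separated and Lemma~\ref{lem:hall} applies.

\subsection{Example A}

Let $m=q=3$ and $g=2$, and let all entries of $R$ equal $1$. The network has $24$ nodes, and its internal nodes are six dinks and six dources. The nine open pairs provide the equations
\begin{equation}\label{eq:exA}
T_{s_if_j}=\sum_{u\in\cU_i}G_{s_iu}G_{uf_j}+\sum_{v\in\cV_j}G_{s_iv}G_{vf_j},
\end{equation}
which we picture as a $3\times3$ table. The modules $G_{uf_j}$ are known because the dinks are measured, and the modules $G_{s_iv}$ are known because the dources are excited. Leaving a dink unexcited puts one unknown, $G_{s_iu}$, in a row of the table. Leaving a dource unmeasured puts one unknown, $G_{vf_j}$, in a column.

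If only excitations are omitted, each row has three equations for at most two unknowns, and the rows can be solved separately. If only measurements are omitted, the same holds for the columns. When both are omitted, rows and columns compete for the same nine equations.

Condition (\ref{eq:hall}) bounds $\sum_{i\in X}a_i+\sum_{j\in Y}b_j$ by $3|X|+3|Y|-|X||Y|$. This is automatic for $|X|,|Y|\le2$, since $a_i,b_j\le2$. In all other cases the bound equals $9$. Hence any nine of the twelve optional signals at the internal nodes can be omitted, and no ten. We find $\nu_1=\dots=\nu_9=24$ and $\nu=27$.

The same picture explains the constant. Suppose that about $n/2$ dinks and $n/2$ dources make up nearly the whole network, and that the unknowns of either kind almost use up the shared equations. Then only about half of the $n$ optional signals can be omitted, and about $3n/2$ signals remain. Theorem~\ref{theo:full} shows that nothing worse can happen when $k$ is large compared with $d$: starting from a $k$-consistent EMP, one can keep nearly all the omissions of one kind by giving up those of the other kind.

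\subsection{Example B}

Fix $q\ge3$ and any $k$. Let $g=q-1$, and let $R$ be the adjacency matrix of a simple $q$-regular graph with no cycle of length at most $k$. Such graphs exist for all $q$ and $k$ \cite{ES}. The network has $n=(2q+2)m$ nodes. Its largest in-degree is that of $s_i$, namely $g+qg+1=q^2$, and the out-degrees are symmetric.

We claim that $(\cB_0,\cC_0)$ is $k$-consistent. Suppose that $|\cU'|+|\cV'|\le k$. It suffices to check (\ref{eq:hall}) when $a_i>0$ for all $i\in X$ and $b_j>0$ for all $j\in Y$, since any other index adds $q$ to the right-hand side and at most $q$ to the left-hand side. Then $|X|+|Y|\le k$. The open pairs between these sinks and sources form a forest, because a cycle among them would give a closed walk without backtracking, and hence a cycle, of length at most $k$ in the graph of $R$. So $e(X,Y)\le|X|+|Y|$, and (\ref{eq:hall}) follows from $a_i,b_j\le q-1$.

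On the other hand, by (\ref{eq:count}), a valid EMP both excites and measures at least $2(q-1)m-qm=(q-2)m$ internal nodes. Therefore
\[
\nu_k=n,\qquad\nu\ge\frac{3q}{2q+2}\,n .
\]
For $q=3$ the degree is $9$ and the ratio is at least $9/8$. Already at this degree, conditions of any fixed order can miss one signal for every eight nodes.

\section{Conclusion}\label{sec:conclu}

The conditions on dources and dinks complete the first level in a sequence of necessary conditions, ordered by the number of nodes involved. We have shown what the later levels can achieve. In fully measured networks of bounded in-degree, conditions of sufficiently large fixed order determine the number of excitations up to an arbitrarily small fraction of the nodes. With partial excitation and measurement and a large fixed degree, they determine the cardinality of a minimal EMP only within a factor close to $3/2$, and this worst case persists up to order $n/2$. A guarantee that stays below $3/2$ by a fixed margin, for all degrees, requires conditions that involve more than half of the nodes at once, as the tests of \cite{CSLV,LH} do.

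We have not determined the exact ratio when $k$ and $d$ are comparable, nor its exact value for a fixed degree. Both remain open.

\end{document}
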